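# Timed Windows: How Random Chunk Quality Determines the Regret of Smooth Video Streaming under Adversarial Latency

Claude

*Autonomous unpublished manuscript*

***Abstract*—Edge schedulers such as Rosevin learn a bitrate and a CPU allocation while paying for quality changes between successive video chunks. This penalty is usually treated as a switching cost, for which the optimal adversarial bandit regret over $T$ rounds is $\Theta((T/\ln T)^{2/3})$. We ask what a scheduler gains by letting the measured quality decide when it switches. We study one stream with bounded i.i.d. qualities per configuration and bounded latencies fixed by an oblivious adversary, and we compete with the best fixed configuration. If the quality distributions are distinct and have a common support, $O(\ln T)$ regret is achievable without knowing them. This is below even the $\sqrt T$ rate of bandits with free switching. When the latency weight sufficiently dominates the other weights, we classify all quality distributions. The minimax regret is $\Theta(\ln T)$, or $\Theta((T/\ln T)^{2/3})$, or a critical rate that we determine up to logarithmic factors and that can have any exponent between $1/2$ and $2/3$. For two configurations, the classification extends to every finite horizon, up to logarithmic factors and an additive constant.**

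## I. Introduction

The quality of experience (QoE) of a video stream rewards picture quality and penalizes both latency and *non-smoothness*, the absolute quality difference between successive chunks. In Rosevin, Zhang et al. [1] optimize this objective by learning a rate-resource configuration, which consists of a base bitrate and a number of CPU cores for super-resolution. They model the quality and latency of each configuration as i.i.d., and they control non-smoothness by freezing the configuration over windows of predetermined lengths.

Latency depends on cross traffic and cache contents, so a guarantee for arbitrary latency traces is desirable. The theory of switching costs is discouraging here, since its optimal regret is $\Theta((T/\ln T)^{2/3})$ [2], [3]. However, non-smoothness differs from a fixed fee when quality is random. If a low configuration has just produced an unusually good chunk, moving up can be smoother than staying. This suggests a question: *how much does a scheduler gain if the measured quality decides when a window ends?*

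Answering it involves the following **key challenges**:

- *Waiting can bias learning.* A good moment to leave arrives sooner for some configurations than for others, so the time spent in each need not match the learner's probabilities.
- *Switching prices are directed and unknown.* A cheap move may have an expensive return, and both depend on distributions that must be learned.
- *Prices can be negative.* A lower bound must cover schedulers that profit from switching.

We address them for a single stream, with i.i.d. qualities, oblivious adversarial latencies, and the best fixed configuration as the benchmark. All lower bounds assume that latency carries enough weight (Assumption 1). Our **technical contributions** are as follows.

First, we design an algorithm whose windows end at cheap moments, although the distribution of their lengths does not depend on the configurations. When every round trip between two configurations can be timed to have negative price, the savings cancel the learner's stability term, and the regret is $O(\ln T)$. This holds for all distinct quality distributions with a common support.

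Second, we determine the minimax regret for all quality distributions from a single curve $\omega(\rho)$. It measures the price per switch when only the cheapest $\rho$-fraction of moments is used. The regret is $\Theta(\ln T)$ if $\omega(0)<0$ and $\Theta((T/\ln T)^{2/3})$ if $\omega(0)>0$. If $\omega(0)=0$, the growth of $\omega$ determines it up to logarithmic factors. For example, two uniform distributions on $[0,\frac12+d]$ and $[\frac12-d,1]$, with $|d|\le\frac14$, give:

| Supports | Minimax regret |
|---|---|
| Overlapping, $d>0$ | $\Theta(\ln T)$ |
| Touching, $d=0$ | $\tilde\Theta(T^{3/5})$ |
| Separated, $d<0$ | $\Theta((T/\ln T)^{2/3})$ |

Third, we show that timing is essential. Unless all the distributions coincide, delaying the quality measurement by one chunk restores the $\Omega((T/\ln T)^{2/3})$ lower bound.

## II. Related Work

**Smoothness in video streaming.** Quality variation is penalized in MPC [4], Pensieve [5] and Rosevin [1]. We take the objective and the i.i.d. quality model from [1]. Its algorithm, PDW-CUCB, uses $O(\sqrt T)$ windows and has a stated $O(\sqrt T)$ approximation regret under i.i.d. latencies. That work also handles a CPU capacity shared by many streams, which we do not model.

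**Bandits with switching costs.** For a fixed number of arms, adversarial bandits have minimax regret $\Theta(\sqrt T)$ [6]. With switching costs, batching gives $O(T^{2/3})$ [7]. Dekel et al. [2] proved this exponent optimal, and Gan [3] recently found the exact order. Extensions cover metric movement costs [8], feedback graphs [9], and the maximum or minimum of consecutive adversarial values [10]. Our lower bounds reduce to [3] and [6], except for the logarithmic one. These works do not study an i.i.d. price that the learner can wait for.

**Subsidies and state.** Azimzadeh and Bayraktar [11] allow a constant negative switching cost in full-information prediction and derive continuum limits. The factor $1-\|p\|_2^2$ in our analysis also appears there. Neu et al. [12] obtain $\tilde O(\sqrt T)$ bandit regret in known, uniformly mixing, finite Markov decision processes, against the stronger benchmark of stationary policies.

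**Techniques.** We use the log-barrier regularizer, as in Wei and Luo [13]. Cancelling a stability term against a gain in the incurred loss has precedents in [14] and [3], with different sources of gain. Thresholds learned from samples are standard in optimal stopping [15]. Here they also make window lengths independent of the learner's choices.

## III. Problem Model

A stream has $T\ge3$ chunks and $K\ge2$ configurations. Serving chunk $t$ with configuration $a\in[K]$ yields a quality $Q_t(a)\in[0,1]$ and a latency $l_t(a)\in[0,1]$. The qualities are independent, and $Q_t(a)$ has distribution function $F_a$ and mean $\mu_a$. The *trace* $(l_t(a))_{t,a}$ is arbitrary and fixed in advance.

The scheduler chooses $A_t$, possibly at random. It then observes only $Q_t\triangleq Q_t(A_t)$ and $l_t(A_t)$. Following [1],

$$\mathrm{QoE}=\sum_{t=1}^T\big(\alpha Q_t-\beta l_t(A_t)\big)-\gamma\sum_{t=2}^T|Q_t-Q_{t-1}|,$$

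with known weights $\alpha,\beta\ge0$ and $\gamma>0$, scaled so that $\alpha+\beta+\gamma=1$.

The *Regret* on a trace is the largest expected QoE of a fixed configuration minus the scheduler's expected QoE. The benchmark pays its own non-smoothness. Regret is at most $T$ and can be negative. The *minimax regret* $R_T^*$ is the infimum over schedulers of the supremum over traces. Schedulers in this infimum may depend on $T$ and on the distributions.

Our lower bounds use the following condition, and our upper bounds do not.

**Assumption 1.** $\beta\ge\alpha+6\gamma$.

Some condition of this kind is needed, because $R_T^*\le0$ when $\beta=0$. The notation $\tilde\Theta$ hides powers of $\ln T$, and $\asymp$ denotes equality up to constant factors.

## IV. Design Logic and Algorithm Framework

### A. Problem Transformation

**Losses and prices.** For $x\in[0,1]$, define

$$m_a(x)=\int|q-x|\,dF_a(q),\qquad G_a=\int m_a\,dF_a=2\int_0^1F_a(1-F_a)\,dx\le\tfrac12 .$$

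The *effective loss* of $a$, and the *price* of moving from $a$ to $b$ after a chunk of quality $x$, are

$$y_t(a)=\beta l_t(a)+\alpha(1-\mu_a)+\gamma G_a\in[0,1],\qquad g_{ab}(x)=m_b(x)-m_a(x)\in[-1,1].$$

**Lemma 1.** *For every scheduler and trace, the Regret is within $\gamma/2$ of*

$$\mathbb E\sum_{t\le T}y_t(A_t)-\min_a\sum_{t\le T}y_t(a)+\gamma\,\mathbb E\sum_{t<T}g_{A_tA_{t+1}}(Q_t).$$

*Proof.* Each configuration is chosen before its quality is seen, so

$$\mathbb E|Q_{t+1}-Q_t|=\mathbb E\,m_{A_{t+1}}(Q_t)=\mathbb E\,G_{A_t}+\mathbb E\,g_{A_tA_{t+1}}(Q_t).$$

The expected QoE therefore equals

$$\alpha T-\mathbb E\sum_{t\le T}y_t(A_t)-\gamma\,\mathbb E\sum_{t<T}g_{A_tA_{t+1}}(Q_t)+\gamma\,\mathbb E\,G_{A_T}.$$

The last term lies in $[0,\gamma/2]$. Apply the identity also to each fixed configuration, for which $g_{aa}=0$. □

**The price curve.** Let $\xi_{ab}$ be the left-continuous quantile function of $g_{ab}(Q)$ for $Q\sim F_a$. For $\rho\in(0,1]$, set

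$$\bar\xi_{ab}(\rho)=\frac1\rho\int_0^\rho\xi_{ab}(u)\,du,\qquad \omega_{ab}=\frac{\bar\xi_{ab}+\bar\xi_{ba}}2,\qquad \omega=\max_{a\ne b}\omega_{ab}.$$

Extend these functions to $\rho=0$ by continuity. They are nondecreasing and take values in $[-1,1]$. Since $g_{ba}=-g_{ab}$,

$$2\omega_{ab}(0)=\min_{\operatorname{supp}F_a}g_{ab}-\max_{\operatorname{supp}F_b}g_{ab},\tag{1}$$

$$2\omega_{ab}(1)=\int g_{ab}\,dF_a-\int g_{ab}\,dF_b=2\int_0^1(F_a-F_b)^2\,dx.\tag{2}$$

Equation (2) is the classical energy-distance identity [16]. It follows from $\int m_b\,dF_a=\int_0^1(F_a+F_b-2F_aF_b)\,dx$.

The function $\phi(\rho)=\rho\,\omega(\rho)$ is a maximum of convex functions, so it is convex, and $\phi(0)=0$. Put $\Gamma=-\min_{[0,1]}\phi\ge0$. Then $\Gamma>0$ exactly when $\omega(0)<0$. Define

$$\rho_T=\max\big\{\rho\in(0,1]:\ \phi(\rho)\le\max\{\Gamma,(T\rho)^{-1/2}\}\big\},$$

$$v_T=\max\{\Gamma,(T\rho_T)^{-1/2}\},\qquad \Psi_T=\frac1{\rho_Tv_T}.$$

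Since $\phi(\rho)\le\rho$, we have $\rho_T\ge T^{-1/3}$ and $v_T\le1$. By continuity, $\phi(\rho_T)=v_T$ whenever $\rho_T<1$.

### B. The Online Algorithm TW-FTRL

*1) Timing a switch:* Given integers $k\le n$, the *threshold rule* observes scores $Z_1,\dots,Z_n$ and takes the $k$th smallest as its threshold. It then stops at the first $J\le n$ for which $Z_{n+J}$ is below the threshold, or at $J=n$ if there is none. Ties are broken by independent uniform labels attached to the scores.

*2) Choosing configurations:* We use follow-the-regularized-leader. For $L\in\mathbb R^K$, let $p(L)$ be the minimizer, and $\Phi(L)$ the minimum, of

$$\langle p,L\rangle+\frac1\eta\sum_{i=1}^K\ln\frac1{Kp_i}$$

over probability vectors $p$. A switch can be timed only if its destination is known, so each configuration is drawn one window ahead.

---

**Algorithm 1: Timed-Window Follow-the-Regularized-Leader (TW-FTRL)**

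**Input:** $\rho\in(0,1]$, an integer $k\ge3$, and $\eta\in(0,1/8]$.

**Initialize:** $n=\lceil4k/\rho\rceil$, $H=2n+2$, $L_0=\mathbf 0$, $\pi_1=p(\mathbf 0)$, and $B_1\sim\pi_1$.

**For** each window $w=1,2,\dots$, serving all its chunks with $B_w$:

1. Set $\pi_{w+1}=p(L_{w-1})$ and draw $B_{w+1}\sim\pi_{w+1}$.
2. Let $\hat m_a(x)$ be the average of $|X_{w'}-x|$ over windows $w'<w$ with $B_{w'}=a$, or $0$ if there are none. The score of quality $x$ is $\hat m_{B_{w+1}}(x)-\hat m_{B_w}(x)$.
3. Serve two *probe* chunks, with qualities $X_w$ and $X_w'$.
4. Serve further chunks, applying the threshold rule to their scores. End the window when the rule stops, after $n+J_w$ of these chunks. Let $Y_w$ be the last quality.
5. With $I_w$ the set of all chunks in the window and $\mathbf e_a$ the $a$th unit vector, set
$$z_w=\frac1H\sum_{t\in I_w}\big(\beta l_t(B_w)+\alpha(1-X_w)+\gamma|X_w-X_w'|\big),\qquad L_w=L_{w-1}+\frac{z_w}{\pi_w(B_w)}\mathbf e_{B_w}.$$

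---

**Intuition of the timed windows.** The learner's stability cost in window $w$ is proportional to $\eta(1-\|\pi_w\|_2^2)$. The switching probability is approximately $1-\|\pi_w\|_2^2$, and the moves $a\to b$ and $b\to a$ are almost equally likely. A negative round-trip price can therefore pay for a constant learning rate. The next two lemmas supply the required estimates.

**Lemma 2.** *Apply the threshold rule with $n\ge4k/\rho$ to i.i.d. scores in $[-1,1]$ with quantile function $\xi$. The distribution of $J$ depends only on $n$ and $k$, and*

$$\mathbb E Z_{n+J}\le\frac1\rho\int_0^\rho\xi(u)\,du+2^{2-k}.$$

*Proof.* We may write $Z_i=\xi(U_i)$ for i.i.d. uniform $U_i$ that induce the tie-broken order. Then $J$ is a function of the $U_i$, which proves the first claim.

Let $U^*$ be the $k$th smallest of $U_1,\dots,U_n$. By the Chernoff bound,

$$\Pr(U^*>\rho)\le\Pr\big(\mathrm{Bin}(n,\rho)\le n\rho/4\big)\le e^{-9n\rho/32}\le2^{-k}.$$

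No later $U_i$ falls below $U^*$ exactly when the $k$ smallest of all $2n$ variables lie in the first half. This has probability $\binom nk/\binom{2n}k\le2^{-k}$.

Outside these two events, and given $U^*$, the variable $U_{n+J}$ is uniform on $(0,U^*)$ with $U^*\le\rho$. The conditional mean of $Z_{n+J}$ is then at most $\rho^{-1}\int_0^\rho\xi$. On the two events, $Z_{n+J}$ exceeds this number by at most $2$. □

**Lemma 3.** *Along every run, $e^{-2\eta}\le\pi_{w+1}(i)/\pi_w(i)\le e^{2\eta}$ for all $w$ and $i$. Moreover, for every $W$ and every positive probability vector $p^*$,*

$$\sum_{w\le W}z_w-\langle p^*,L_W\rangle\le\frac1\eta\sum_i\ln\frac1{Kp_i^*}+9\eta\sum_{w\le W}\big(1-\pi_w(B_w)\big).$$

*Proof.* Note that $z_w\in[0,1]$. Fix $w$, and put $a=B_w$ and $x_w=z_w/\pi_w(a)$. As $x$ runs from $0$ to $x_w$, the vector $p=p(L_{w-1}+x\mathbf e_a)$ runs from $\pi_{w+1}$ to $\pi_{w+2}$.

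The optimality conditions for $p(L)$ are $1/p_i=\eta(L(i)+\nu)$ and $\sum_ip_i=1$, with a multiplier $\nu$. Differentiating them gives

$$\frac{d\ln p_i}{dx}=-\eta p_i\Big(\mathbf 1\{i=a\}-\frac{p_a^2}{\|p\|_2^2}\Big).$$

Thus $p_a$ decreases, and $|d\ln p_i/dx|\le\eta p_a\le\eta\pi_{w+1}(a)$ for every $i$. If the ratio bound holds at $w$, then

$$\Big|\ln\frac{\pi_{w+2}(i)}{\pi_{w+1}(i)}\Big|\le\eta x_w\pi_{w+1}(a)\le\eta e^{2\eta}\le2\eta .$$

Since $\pi_1=\pi_2$, the first claim follows by induction.

Because $\nabla\Phi=p$, we have $\Phi(L_w)-\Phi(L_{w-1})\ge x_w\pi_{w+2}(a)$. Hence

$$\begin{aligned}z_w-\Phi(L_w)+\Phi(L_{w-1})&\le x_w\big(\pi_w(a)-\pi_{w+2}(a)\big)\\&=x_w\sum_{i\ne a}\big(\pi_w(a)\pi_{w+2}(i)-\pi_{w+2}(a)\pi_w(i)\big)\\&\le(e^{4\eta}-e^{-4\eta})\big(1-\pi_w(a)\big)\le9\eta\big(1-\pi_w(a)\big).\end{aligned}$$

Sum over $w$, use $\Phi(\mathbf 0)=0$, and bound $\Phi(L_W)$ by the objective at $p^*$. □

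**Theorem 1.** *For all quality distributions and all traces, TW-FTRL satisfies*

$$\mathrm{Regret}\le\frac{2HK\ln T}{\eta}+\Big\lceil\frac Tn\Big\rceil\Big(\gamma\,\omega(\rho)+2^{2-k}+10\eta H\Big)_+.\tag{3}$$

*In particular, if $\gamma\omega(\rho)\le-\delta<0$, then $k=\lceil\log_2(8/\delta)\rceil$ and $\eta=\delta/(20H)$ give*

$$\mathrm{Regret}\le\frac{40H^2K\ln T}{\delta}=O\Big(\frac{K\ln^2(8/\delta)}{\rho^2\delta}\,\ln T\Big).\tag{4}$$

*Proof.* Let window $W$ contain chunk $T$, so that $W\le\lceil T/n\rceil$. For the analysis, complete this window with zero latencies. Let $\mathcal H_w$ be generated by $(B_{w'},X_{w'},X'_{w'},J_{w'})_{w'\le w}$. Then $\mathcal H_{w-1}$ determines $\pi_w$, $\pi_{w+1}$, the start of window $w$, and the event $\{w\le W\}$. Put

$$V=\mathbb E\sum_{w\le W}\big(1-\|\pi_w\|_2^2\big)\in[0,\lceil T/n\rceil].$$

*Independence.* Condition on everything up to line 2 of window $w$. The probes are then i.i.d. with distribution $F_{B_w}$. By Lemma 2, $J_w$ is independent of them and has a fixed distribution. Their joint distribution does not involve $B_{w+1}$, so $B_{w+1}$ still has distribution $\pi_{w+1}$ given $\mathcal H_w$. It follows that, given $\mathcal H_{w-1}$, the variables $B_w\sim\pi_w$, $B_{w+1}\sim\pi_{w+1}$ and $J_w$ are independent.

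*Losses.* Write $\mathbb E_w$ for expectation given $\mathcal H_{w-1}$. The independence above gives

$$H\,\mathbb E_wz_w=\mathbb E_w\sum_{t\in I_w}y_t(B_w),\qquad H\,\mathbb E_w\big[L_w(i)-L_{w-1}(i)\big]=\mathbb E_w\sum_{t\in I_w}y_t(i).$$

Let $a^*$ minimize $\sum_{t\le T}y_t(a)$. Apply Lemma 3 with $p^*=(1-1/T)\mathbf e_{a^*}+\mathbf 1/(KT)$ and take expectations. Removing the chunks after $T$ costs at most $H-1$, and replacing $p^*$ by $\mathbf e_{a^*}$ costs at most $1$. Thus

$$\mathbb E\sum_{t\le T}\big(y_t(A_t)-y_t(a^*)\big)\le H+\frac{HK\ln T}\eta+9\eta HV.\tag{5}$$

*Prices.* Let $\varepsilon_w(a)=\|\hat m_a-m_a\|_\infty$ in window $w$. Condition again on everything up to line 2, and suppose $B_w=a\ne b=B_{w+1}$. The score function is uniformly within $\varepsilon_w(a)+\varepsilon_w(b)$ of $g_{ab}$. By Lemma 2 and the inequality $2\varepsilon\le\eta+\varepsilon^2/\eta$, the conditional mean of $g_{ab}(Y_w)$ is at most

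$$\chi_{ab}+\frac{\varepsilon_w(a)^2+\varepsilon_w(b)^2}{\eta},\qquad\text{where }\chi_{ab}\triangleq\bar\xi_{ab}(\rho)+2^{2-k}+2\eta\in[-2,2].$$

If $B_w=B_{w+1}$, the price is zero.

The successive first probes of configuration $a$ can be drawn in advance as an i.i.d. sequence. The estimate built from the first $j\ge1$ of them has error at most $\int_0^1|\hat F_a-F_a|$, where $\hat F_a$ is their empirical distribution function. Its mean squared error is therefore at most $1/(4j)$. For $j=0$ the error is at most $1$.

Each such estimate is charged at most twice: in the $(j+1)$th window of $a$, and in the window just before it. The expected sum of all charged squared errors is thus at most

$$2K\Big(1+\frac{1+\ln T}4\Big)\le3K\ln T.$$

Next, Lemma 3 and $2(e^{2\eta}-1)\le5\eta$ give

$$\sum_{a\ne b}\pi_w(a)\pi_{w+1}(b)\chi_{ab}\le\sum_{a\ne b}\pi_w(a)\pi_w(b)(\chi_{ab}+5\eta)\le\big(1-\|\pi_w\|_2^2\big)\big(\omega(\rho)+2^{2-k}+7\eta\big).$$

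The second inequality pairs $(a,b)$ with $(b,a)$. The switch at the end of window $W$ is never made, and omitting it changes the total price by at most $1$. Therefore

$$\mathbb E\sum_{t<T}g_{A_tA_{t+1}}(Q_t)\le1+\frac{3K\ln T}\eta+V\big(\omega(\rho)+2^{2-k}+7\eta\big).\tag{6}$$

Insert (5) and (6) into Lemma 1. Since $H\ge26$ and $K\ln T/\eta\ge16$, we obtain (3). The parameters chosen for (4) make the second term of (3) vanish. □

## V. Optimality and Evaluation

Our evaluation is analytical. We compare Theorem 1 with lower bounds for all schedulers and then compute explicit examples.

### A. Baselines

Let $S_{K,\lambda}(N)$ be the minimax regret of the $K$-armed bandit over $N$ rounds, with oblivious losses in $[0,1]$ and cost $\lambda$ per switch. We use two known results, which hold for all $N\ge1$ with universal constants:

- **Free switching [6]:** $S_{2,0}(N)=\Omega(\sqrt N)$.
- **Unit cost [3, Theorem 1]:** $S_{K,1}(N)\asymp\min\{N,\ K^{1/3}N^{2/3}/\ln^{2/3}(2+N/K)\}$.

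Running an algorithm on the average losses of blocks of $h$ rounds shows that $S_{2,1}(hN)\le hS_{2,1/h}(N)$. Take $h=\lceil1/\lambda\rceil$. We obtain a universal $c_0>0$ such that, for $1\le N\le T$ and $1/T\le\lambda\le1$,

$$S_{2,0}(N)\ge c_0\sqrt N,\qquad S_{2,\lambda}(N)\ge c_0\lambda^{1/3}(N/\ln T)^{2/3}.\tag{7}$$

### B. Lower Bounds

Let $y^0=\alpha+\gamma/2$. Since $\alpha(1-\mu_a)+\gamma G_a\in[0,y^0]$, Assumption 1 lets a trace realize any table of effective losses with entries in $[y^0,y^0+5\gamma]$. We describe traces by these tables.

**Lemma 4.** *Under Assumption 1, fix $a\ne b$, $1\le N\le T$, and $\theta_{ab},\theta_{ba}\in[-1,1]$ with average $\lambda\ge0$. Suppose that on every trace a scheduler satisfies*

$$\mathbb E\sum_{t<N:\ \{A_t,A_{t+1}\}=\{a,b\}}\big(\theta_{A_tA_{t+1}}-g_{A_tA_{t+1}}(Q_t)\big)\le D.$$

*Then its worst-case Regret is at least $\gamma(S_{2,\lambda}(N)-D-3)$.*

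*Proof.* Take losses $\ell_t(a),\ell_t(b)\in[0,1]$ for $t\le N$, with best arm $a^*$. Set $y_t(i)=y^0+\gamma\ell_t(i)$ for $i\in\{a,b\}$ and $t\le N$. Set $y_t(a^*)=y^0$ for $t>N$. All other entries are $y^0+4\gamma$, and $\sigma_t\in\{0,1\}$ indicates that chunk $t$ uses one of them.

For $t\le N$, let $\tilde A_t$ be the latest of $A_1,\dots,A_t$ that lies in $\{a,b\}$, or $a$ if there is none. This is a valid two-armed bandit strategy. It can simulate the qualities, and the latency seen by the scheduler is either known or determined by $\ell_t(\tilde A_t)$.

Put $\theta_{aa}=\theta_{bb}=0$. For $t<N$ with $\{A_t,A_{t+1}\}\ne\{a,b\}$,

$$g_{A_tA_{t+1}}(Q_t)\ge\theta_{\tilde A_t\tilde A_{t+1}}-2\sigma_t-\sigma_{t+1}.$$

Indeed, both sides are zero if $\sigma_t=\sigma_{t+1}=0$, and otherwise the right side is at most $-1$. The price at $t=N$ is at least $-1$, and each later price is at least $-\sigma_t-\sigma_{t+1}$.

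The $\tilde S$ switches of $\tilde A$ alternate in direction, so their $\theta$-values sum to at least $\lambda\tilde S-1$. The expected total price is therefore at least

$$\lambda\,\mathbb E\tilde S-D-2-3\,\mathbb E\sum_t\sigma_t .$$

The effective losses satisfy

$$\sum_{t\le T}\big(y_t(A_t)-y_t(a^*)\big)\ge\gamma\sum_{t\le N}\big(\ell_t(\tilde A_t)-\ell_t(a^*)\big)+3\gamma\sum_t\sigma_t .$$

The $\sigma_t$ terms cancel in Lemma 1. Taking the supremum over $\ell$ completes the proof. □

**Lemma 5.** *Under Assumption 1, let $a\ne b$ and $\rho,v\in(0,1]$. Suppose that $v\ge(T\rho)^{-1/2}$, that $r\omega_{ab}(r)\ge-v$ for all $r\in[0,1]$, and that either $\rho=1$ or $\rho\omega_{ab}(\rho)\ge v$. Then, for a universal $c_1>0$,*

$$R_T^*\ge\gamma\Big(\frac{c_1}{\rho v\ln^2T}-7\Big).$$

*Proof.* Set $\lambda=0$ if $\rho=1$. Otherwise set $\lambda=v/\rho$, which lies in $[T^{-1/2},\omega_{ab}(\rho)]$.

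Use the conventions $\xi(0)=-1$ and $\xi(1+)=1$ for both quantile functions, and put $\Xi=\xi_{ab}+\xi_{ba}$. Let $r=\sup\{u\in[0,1]:\Xi(u)<2\lambda\}$. Then $\Xi(r)\le2\lambda\le\Xi(r+)$. Also $r\le\rho$, because $\Xi(\rho)\ge2\omega_{ab}(\rho)\ge2\lambda$ when $\rho<1$.

Choose $\theta_{ab}\in[\xi_{ab}(r),\xi_{ab}(r+)]$ and $\theta_{ba}\in[\xi_{ba}(r),\xi_{ba}(r+)]$ with average $\lambda$. Then

$$\int(\theta_{ab}-g_{ab})_+\,dF_a+\int(\theta_{ba}-g_{ba})_+\,dF_b=2r\lambda-2r\omega_{ab}(r)\le4v.$$

Thus every scheduler satisfies the hypothesis of Lemma 4 with $D=4vN$.

Take $N=\lceil\kappa/(\rho v^2\ln^2T)\rceil$ for a constant $\kappa\in(0,1]$, so that $N\le T$. For either choice of $\lambda$, (7) gives

$$S_{2,\lambda}(N)\ge\frac{c_0\kappa^{2/3}}{\rho v\ln^2T},\qquad\text{while}\qquad D\le\frac{4\kappa}{\rho v\ln^2T}+4.$$

Choose $\kappa$ with $8\kappa\le c_0\kappa^{2/3}$ and apply Lemma 4. □

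**Lemma 6.** *Under Assumption 1, $R_T^*\ge\frac\gamma{16}\ln(T/8)-\frac\gamma2$ for all quality distributions.*

*Proof.* We use the standard change of measure for stochastic bandits. Let $y_t(i)=y^0+5\gamma\ell_t(i)$, with $\ell_t(1)=1/2$ and $\ell_t(i)=1$ for $i\ge3$. The values $\ell_t(2)$ are i.i.d. Bernoulli, with mean $0.95$ under $\mathbb P_1$ and mean $0.05$ under $\mathbb P_2$.

Fix a scheduler with worst-case Regret $R$, and let $T_i$ count its uses of $i$. Under $\mathbb P_i$, every other configuration has expected excess loss at least $2.25\gamma$. There are at most $2(T-T_i)$ switches, each of price at least $-1$. Lemma 1 therefore gives

$$\mathbb E_i[T-T_i]\le M\triangleq4R/\gamma+2,\qquad i=1,2.$$

By [17, Lemma 15.1], the Kullback–Leibler divergence between the two distributions of observations is $0.9\ln(19)\,\mathbb E_1T_2\le3M$. Markov's inequality and the Bretagnolle–Huber inequality [17, Theorem 14.2] give

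$$\frac{4M}T\ge\mathbb P_1(T_2>T/2)+\mathbb P_2(T_2\le T/2)\ge\frac12e^{-3M}.$$

Hence $T\le8Me^{3M}\le8e^{4M}$, which is the claim. □

### C. The Minimax Regret

**Theorem 2.** *For all quality distributions and all $T\ge3$, we have $R_T^*\le C_\gamma K\Psi_T\ln^3T$, where $C_\gamma$ depends only on $\gamma$. If $K=2$ and Assumption 1 holds, then also*

$$R_T^*\ge\gamma\Big(\frac{c_1\Psi_T}{\ln^2T}-7\Big).$$

*Proof.* The lower bound is Lemma 5 with $(\rho,v)=(\rho_T,v_T)$. The upper bound has two cases.

Suppose $v_T=(T\rho_T)^{-1/2}$, so that $\Psi_T=Tv_T=\sqrt{T/\rho_T}$. Take $\rho=\rho_T$, $k=\lceil\log_2T\rceil+2$ and $\eta=\sqrt{KH\ln T/T}$. If $\eta>1/8$, every scheduler has Regret at most $T\le8\sqrt{KHT\ln T}$. Otherwise $n\le T$ and $H\le3n$, and (3) together with $\phi(\rho_T)\le v_T$ gives

$$\mathrm{Regret}\le62\sqrt{KHT\ln T}+Tv_T+1.$$

Since $H=O(\ln T/\rho_T)$, both bounds are $O(\sqrt K\,\Psi_T\ln T)$.

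Suppose instead that $v_T=\Gamma$. Any minimizer $r^*$ of $\phi$ satisfies $0<r^*\le\rho_T$. If $r^*\ge\rho_T/4$, convexity on $[0,r^*]$ gives $\phi(\rho_T/4)\le-\Gamma/4$. Otherwise, convexity on $[r^*,\rho_T]$ and $\phi(\rho_T)\le\Gamma$ give $\phi(\rho_T/4)\le-\Gamma/2$.

In both cases (4) applies with $\rho=\rho_T/4$ and $\delta=\gamma\Gamma/\rho_T\ge\gamma T^{-1/2}$. It bounds the Regret by $C_\gamma K\ln^3T/(\rho_T\Gamma)$. □

**Theorem 3.** *Fix $K$, the weights and the quality distributions, and let $T\to\infty$. Under Assumption 1,*

$$R_T^*=\begin{cases}\Theta(\ln T)&\text{if }\omega(0)<0,\\ \tilde\Theta\big(\sqrt{T/\rho_T}\big)&\text{if }\omega(0)=0,\\ \Theta\big((T/\ln T)^{2/3}\big)&\text{if }\omega(0)>0.\end{cases}$$

*The upper bounds do not need Assumption 1. A single scheduler, which knows $T$ but nothing about the distributions, attains both the first and the third rate.*

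*Proof.* *Lower bounds.* The first case is Lemma 6. In the third case, choose a pair with $\omega_{ab}(0)>0$. Apply Lemma 4 with $\theta_{ab}=\bar\xi_{ab}(0)$, $\theta_{ba}=\bar\xi_{ba}(0)$, $N=T$ and $D=0$, and then use (7).

In the second case $\Gamma=0$. If $\omega(\rho_0)=0$ for some $\rho_0>0$, then $\rho_T\ge\rho_0$. It then suffices to apply Lemma 5 with $(\rho,v)=(1,T^{-1/2})$ to a pair with $\omega_{ab}(0)=0$.

Otherwise $\rho_T\to0$ and $\omega(\rho_T)>0$. For large $T$, every pair with $\omega_{ab}(0)<0$ has $\omega_{ab}(\rho_T)<0$. A pair attaining $\omega(\rho_T)$ therefore has $\omega_{ab}\ge0$ throughout, and Lemma 5 applies to it with $(\rho_T,v_T)$.

*Upper bounds.* The second case follows from Theorem 2. For the other two, the scheduler starts with a test.

In round $j=1,\dots,\lceil\sqrt T\rceil$ of the test, it serves each configuration once and computes $\hat\phi$ from the empirical distributions. Put $\Delta_j=\sqrt{\ln(2KT^2)/(2j)}$. The Dvoretzky–Kiefer–Wolfowitz inequality [18] states that $\Pr(\|\hat F_a-F_a\|_\infty>\Delta)\le2e^{-2j\Delta^2}$. So, with probability at least $1-1/T$, we have $\|\hat F_a-F_a\|_\infty\le\Delta_j$ for all $a$ and $j$. The opposite event contributes $O(1)$ Regret, and we exclude it.

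Couple $Q\sim F_a$ and $\hat Q\sim\hat F_a$ so that $\mathbb E|Q-\hat Q|\le\Delta_j$. The function $g_{ab}$ is $2$-Lipschitz and is uniformly within $2\Delta_j$ of its empirical version $\hat g_{ab}$. Hence $\mathbb E|\hat g_{ab}(\hat Q)-g_{ab}(Q)|\le4\Delta_j$. The two quantile functions are then within $4\Delta_j$ in $L^1$, so $\|\hat\phi-\phi\|_\infty\le4\Delta_j$.

The test succeeds at the first $j$ for which some $\rho$ has $\hat\phi(\rho)\le-5\Delta_j$. At that point $\phi(\rho)\le-\Delta_j$, so $\rho\ge\Delta_j$ and $\omega(\rho)\le-\Delta_j$. The scheduler then runs TW-FTRL, tuned as in (4), with this $\rho$ and $\delta=\gamma\Delta_j$.

If $\omega(0)<0$, the test succeeds no later than the first $j$ with $\Delta_j\le\Gamma/9$. Thus it takes $O(\ln T)$ rounds. Since $\Delta_1>1$ and $\Delta_j\ge\Delta_{j-1}/\sqrt2$, it ends with $\Delta_j\ge\Gamma/13$. By (4), the total Regret is $O(\ln T)$.

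If $\omega(0)>0$, the test never succeeds, and it costs $O(\sqrt T)$. The scheduler then runs the unit-cost algorithm of [3] on consecutive pairs of chunks $(t,t+1)$, using the losses

$$\tfrac\beta2\big(l_t(a)+l_{t+1}(a)\big)+\alpha\big(1-Q_t(a)\big)+\gamma|Q_t(a)-Q_{t+1}(a)|\in[0,1].$$

Given the table of qualities, these losses are oblivious. Their means are $(y_t(a)+y_{t+1}(a))/2$, and every price is at most $1$. Lemma 1 gives Regret $O((T/\ln T)^{2/3})$. □

### D. Performance on Explicit Distributions

**Corollary 1.** *Fix $K$, the weights and the distributions.*

*(a) If the $F_a$ are pairwise distinct and have a common support, then Regret $O(\ln T)$ is achievable on all traces without knowing them.*

*(b) Under Assumption 1, if two of the $F_a$ differ, every scheduler that chooses each $A_{t+1}$ before seeing $Q_t$ has worst-case Regret $\Omega((T/\ln T)^{2/3})$. So does every scheduler limited to $O(\sqrt T)$ switches, as under the window schedule of [1].*

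*Proof.* (a) By (2), $g_{ab}$ is not constant on the common support. By (1), $\omega_{ab}(0)<0$ for every pair, so Theorem 3 applies.

(b) For the first kind of scheduler, $Q_t$ has distribution $F_{A_t}$ given $(A_t,A_{t+1})$. Take $F_a\ne F_b$. Lemma 4 applies with $N=T$, $\theta_{ab}=\bar\xi_{ab}(1)$, $\theta_{ba}=\bar\xi_{ba}(1)$ and $D=0$, and $\lambda>0$ by (2). For the second kind, take $\theta_{ab}=\theta_{ba}=1$ and $D=O(\sqrt T)$. In both cases (7) finishes the proof. □

The next two examples have $K=2$, and we impose Assumption 1. In each, the distributions are mirror images about $1/2$. Hence $g_{12}(1/2)=0$ and $\xi_{12}=\xi_{21}$. We also use $g_{12}'=2(F_2-F_1)$.

**Every intermediate exponent occurs.** Let the qualities be distributed as $(1-U^s)/2$ and $(1+U^s)/2$, with $U$ uniform on $[0,1]$ and $s>0$ fixed. For $x\in[0,\frac12]$,

$$g_{12}(\tfrac12-x)=2\int_0^x\big(1-(2y)^{1/s}\big)\,dy\asymp x.$$

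Thus $\phi(\rho)\asymp\rho^{1+s}$ and $\rho_T\asymp T^{-1/(3+2s)}$. Theorem 3 gives

$$R_T^*=\tilde\Theta\big(T^{(2+s)/(3+2s)}\big).$$

As $s$ varies, the exponent covers the whole interval $(1/2,2/3)$.

**How much overlap is needed.** Let the qualities be uniform on $[0,\frac12+d]$ and $[\frac12-d,1]$, with $|d|\le\frac14$. Then $F_1-F_2$ lies in $[0,1]$ and is at least $\frac13$ on $[\frac14,\frac34]$. It follows that $\xi_{12}(u)$ equals $(\frac12+d)u-d$ times a factor in $[\frac13,2]$.

For $d\le0$, this gives $\phi(\rho)\asymp\rho^2+|d|\rho$. For $d>0$, it gives $\Gamma\asymp d^2$ and $\rho_T\asymp\max\{d,T^{-1/5}\}$. Uniformly in $d$ and $T$,

$$\Psi_T\asymp\begin{cases}\min\{d^{-3},\,T^{3/5}\}&\text{if }d>0,\\ T^{3/5}+|d|^{1/3}T^{2/3}&\text{if }d\le0.\end{cases}$$

Theorem 3 now gives the table in Section I. By Theorem 2, the transition between the regimes takes place at $|d|$ of order $T^{-1/5}$, up to logarithmic factors. The constant in the logarithmic rate is therefore large when the overlap is thin, and no scheduler can avoid this.

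## VI. Conclusion and Future Work

With i.i.d. chunk qualities, the non-smoothness penalty offers a new switching price after every chunk. Under Assumption 1, the lower tail of the round-trip price determines the minimax regret against oblivious latencies, which ranges from $\ln T$ to $(T/\ln T)^{2/3}$.

Several questions remain. In the critical case our bounds differ by logarithmic factors, and the algorithm must be given $\rho_T$. The logarithmic rate relies on savings that a fixed configuration cannot collect, and we make no claim against the best adaptive policy. Correlated qualities, and streams coupled through a shared CPU capacity, are also outside the present analysis.
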